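\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Age of $k$-out-of-$n$ Aggregation on a Fully Connected Gossip Network: A Birthday Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a $k$-out-of-$n$ update system on a fully connected gossip network with equal Poisson rates. For each update, the source gives one key to each of $n$ nodes, and a node needs the contributions of $k+1$ distinct keys. Nodes may relay keys and add them, as in multi-signature aggregation, but may not subtract them. A message carries at most $b$ sums, a sum may count a key at most $\mu$ times, and headers are free. For every fixed $\mu$, all large $n$, and all $k$ and $b$, we show that the least average version age has order
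\[
\ln(k+1)+\frac{\ln^2\gamma}{\ln(b\ln n)},\quad \gamma=\max\Big\{1,\frac{k}{n^{\mu/(\mu+1)}}\Big\},
\]
times the ratio of the source rate to the gossip rate. Thus, if only disjoint sums can be merged and $b=1$, the age has order $\ln k$ up to $k=\sqrt n$, and order $\ln^2 n/\ln\ln n$ for every $k\ge n^{1/2+\varepsilon}$. The lower bound holds even with a coordinator that sees all past edge activations. Distributed protocols with a common clock attain it when $\gamma=1$ or $\gamma\ge n^{\varepsilon}$. Between these ranges, our matching protocol uses the coordinator. When $k$ is a fixed fraction of $n$ and $b=1$, counters of $\Theta(\ln\ln n)$ bits per key are necessary and sufficient for logarithmic age.
\end{abstract}

\section{Introduction}
In many networks, a node can act on an update only after enough other nodes have contributed to it. Bayram, Bastopcu, Belabbas and Ba\c{s}ar~\cite{bayram1} model this as a $k$-out-of-$n$ system. Every update is turned into $n$ keys, one per node, and any $k+1$ keys of one version suffice. They compute the version age when each node gossips only its own keys. On the fully connected network with source rate $\lambda_s$ and gossip rate $\lambda_e$, this age is at least $k\lambda_s/\lambda_e$, even with unlimited memory. They propose letting nodes relay keys, and in~\cite{bayram2} they ask how the age then depends on the message size and which message structure is best.

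In two of their motivating applications, signatures and measurements, the node may need only the \emph{sum} of the keys. For example, the signatures of $k+1$ nodes can be combined into one multi-signature of the same length~\cite{boldyreva}. Likewise, the sum of $k+1$ measurements with i.i.d.\ Gaussian noise is as informative as their list. A single short message can then stand for many keys. The obstacle is double counting: a node that holds $y_1+y_2$ and $y_2+y_3$ cannot form $y_1+y_2+y_3$. Syta et al.~\cite{cosi} raise this problem for asynchronous signature aggregation. They see no evident way to avoid the duplicates, and suggest recording them in counters. Such counters are used in~\cite{gosig,long}. Handel~\cite{handel} instead keeps sums disjoint by letting nodes address their peers in a fixed hierarchy.

Motivated by these systems, we ask how fresh a node can be when contacts are random and both messages and counters are limited. Earlier analyses do not settle this question. If one packet carries a whole update, the version age on the fully connected network has order $\ln n$~\cite{yates}, and first passage percolation describes it on general graphs~\cite{mm}. Network coding spreads $k$ separate pieces in time of order $k+\ln n$~\cite{haeupler}; see~\cite{kaswan} for its use in timely gossip. Sums can be approximated in logarithmic time with fractional weights~\cite{kempe}, and computed exactly in logarithmic time on a hypercube schedule~\cite{shi}. The lower bound of~\cite{chen} for address-oblivious aggregation is $\Omega(n\ln n)$ messages, which corresponds to logarithmic time.

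We allow $b$ sums per message and at most $\mu$ copies of a key per sum, and nodes combine sums by addition only. Our contributions are as follows.
\begin{itemize}
\item For every fixed $\mu$, we determine the optimal age on the fully connected network up to a constant factor, for all $k$ and $b$, among protocols that may use the entire past of the network.
\item We find a transition at the birthday scale $k=n^{\mu/(\mu+1)}$. Below it, one sum per message is as good, up to a constant, as unlimited messages. A polynomial factor above it, collecting \emph{any} $k+1$ keys is as slow, up to a constant, as collecting \emph{all} $n$ keys. Distributed protocols are order-optimal in both ranges.
\item When $k$ is a fixed fraction of $n$, we find what logarithmic age costs. With bounded counters it takes polynomially many sums per message. With one sum per message it takes $\Theta(\ln\ln n)$ bits per counter.
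\end{itemize}

\section{System Model and Metric}
We use the scalable homogeneous network of~\cite{bayram1}. The source is updated according to a Poisson counter $N_0(t)$ of rate $\lambda_s$. At each update, every node $i\in\{1,\dots,n\}$ instantly receives its own key for the new version. Each directed edge $e_{ij}$, $i\ne j$, is activated by a Poisson process of rate $\lambda_e/(n-1)$, and all these processes are independent. When $e_{ij}$ is activated, node $i$ sends one message to node $j$.

Fix integers $1\le k\le n-1$ and $b,\mu\ge1$. An \emph{aggregate} is a sum of keys of one version. We identify it with the nonzero vector $x\in\{0,\dots,\mu\}^n$ whose entry $x_i$ counts the copies of key $i$. Its \emph{size} is the number of nonzero entries. A node can \emph{form} any sum, with repetitions allowed, of its own key and the aggregates of the same version that it has received, provided that no entry exceeds $\mu$. For $\mu=1$, this means that only disjoint sets of keys can be merged. A message consists of at most $b$ aggregates that the sender can form, and a header with control information. Headers carry no keys and their length is not charged. Memory is unlimited.

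A node \emph{decodes} a version when it can form an aggregate of that version with size at least $k+1$. Let $N_j^k(t)$ be the latest version decoded by node $j$, or $0$ if there is none. The $k$-keys version age and its time average are
\begin{align*}
A_j^k(t)&:=N_0(t)-N_j^k(t),\\
\Delta_j^k&:=\limsup_{t\to\infty}\frac1t\int_0^t\E[A_j^k(u)]\,du .
\end{align*}

In a \emph{coordinated} protocol, a message sent at time $t$ may depend on all source updates and all activations in the network up to time $t$, and on independent random bits. In a \emph{distributed} protocol, it may depend only on a common clock and on what the sender has itself observed. Every distributed protocol is also a coordinated one. We write
\begin{gather*}
h:=\mu+1,\qquad k_\mu:=n^{\mu/h},\\
\gamma:=\max\{1,k/k_\mu\},\qquad \Lambda:=b\ln n .
\end{gather*}
The number $k_\mu$ is the scale at which independent uniform draws from $n$ keys first contain some key $\mu+1$ times.

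\section{Age Analysis}
We first collect the tools used below. We then prove the lower bound and give the matching protocols. In the proofs, time is scaled so that $\lambda_e=1$, and $n$ is sufficiently large.

The \emph{cone} of node $v$ over $[t',t]$ consists of $v$ and all nodes joined to $v$ by a directed path of activations at increasing times in $(t',t]$. We explore it backward in time, as in~\cite{mm}. A cone with $a$ nodes grows at rate at most $a$. Its size is therefore dominated by a geometric variable of mean $e^{t-t'}$, and for integers $x\ge 1$,
\begin{equation}\label{eq:cone}
\Pr(\text{size}>x)\le\exp\big(-xe^{-(t-t')}\big).
\end{equation}
The same bound holds for the number of cones that contain a given node.

The activations in $(t',t]$ are independent of the history up to $t'$, and their law is invariant under permutations of the nodes. We may thus draw them on $n$ anonymous \emph{slots}, and afterwards place the nodes in the slots by a uniform random bijection. We call this \emph{relabeling}.

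The time $X$ needed to flood the network from one node is a sum of independent exponentials with rates $r_i=i(n-i)/(n-1)\ge1$, $1\le i<n$. Hence $\E[e^{X/2}]\le\exp(\sum_i1/r_i)\le e^2n^2$, and
\begin{equation}\label{eq:flood}
\Pr(X>12\ln n)\le e^2n^{-4}.
\end{equation}

For a finite set $C$, let $C_p$ contain each element independently with probability $p$. We use Janson's inequality~\cite[Thm.~2.14]{jlr} in the following form. Let $Y$ count the edges of a hypergraph on $C$ that lie inside $C_p$. Let $\Sigma$ be the sum of $\Pr(E\cup E'\subseteq C_p)$ over ordered pairs of intersecting edges, including $E=E'$. Then
\begin{equation}\label{eq:janson}
\Pr(Y=0)\le\exp\big(-\E[Y]^2/(2\Sigma)\big).
\end{equation}

\subsection{A Lower Bound for All Protocols}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $\mu\le\ln n$ and all $k,b$, every coordinated protocol satisfies, at every node $j$,
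\[
\Delta_j^k\ge c\,\frac{\lambda_s}{\lambda_e}\left(\ln(k+1)+\frac{\ln^2\gamma}{\mu\ln\Lambda}\right).
\]
\end{theorem}

The proof follows the largest number $M(s)$ of aggregates of size at least $s$, anywhere in the network, that could be added together. Merging aggregates at random in groups of $L$ multiplies $s$ by about $L$ and divides $M$ by about $L^{1+1/\mu}$. This suggests the potential $s^{1+1/\mu}M(s)$. It starts at $n$ and must reach about $\gamma n$ before a node can decode. We show that no protocol can raise it by more than a power of $\Lambda$ in a time window of length about $(\ln\gamma)/\mu$.

\emph{Reduction to one version.} Consider a time interval of length $T$, and shift it to $[0,T]$. Condition on the source process, the random bits and all earlier activations. Ignore the versions generated before the interval, and erase the version stamps of the others. Give each node its unit vector at time $0$.

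An \emph{item} is one of these $n$ initial vectors, or a copy of an aggregate received during the interval. Each item has one \emph{holder}, which keeps it from then on. Each received item is a sum of items that its sender held earlier. We fix such a representation when it is sent. If node $j$ decodes a version generated in the interval, then at time $T$ it can form an aggregate of size at least $k+1$ from its items.

A set of items is \emph{compatible} if the sum of their vectors has no entry above $\mu$. Subsets of compatible sets are compatible. Every incompatible set with at least $h$ items has an incompatible subset with exactly $h$ items. For real $s>0$, let $M_t(s)$ be the largest cardinality of a compatible set of items that are held at time $t$ and have size at least $s$. It is nondecreasing in $t$, and
\begin{equation}\label{eq:trivial}
M_t(s)\le\mu n/s .
\end{equation}

We next define the \emph{pieces} at time $t'$ of an item $A$ held at time $t\ge t'$. If $A$ was already held at $t'$, it is its own only piece. Otherwise its set of pieces is the union of the sets of pieces of its summands. Induction gives the following properties.
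\begin{itemize}
\item[(P1)] The pieces cover the support of $A$, and their sum is entrywise at most $A$.
\item[(P2)] Their holders lie in the cone of the holder of $A$ over $[t',t]$. Pieces of pieces of $A$ are pieces of $A$.
\item[(P3)] The pieces at time $t'$ of all members of a compatible set form a compatible set. Each such piece belongs to at most $\mu$ members.
\end{itemize}

\emph{Parameters.} Let $\beta:=1+1/\mu\le2$, $s_*:=\lfloor k_\mu\rfloor$, and
\begin{gather*}
B:=\lceil b\ln^4n\rceil,\qquad Q:=\lfloor\gamma^{1/(40h)}\rfloor,\\
\tau:=\Big\lfloor\frac{\ln Q}{2}\Big\rfloor,\qquad w:=\Big\lfloor\frac{\ln\gamma}{42\ln B}\Big\rfloor,\qquad T:=w\tau .
\end{gather*}
We assume for now that $Q\ge B$. The other case is treated in the proof of the theorem. Then $h^3\le B\le Q\le n$ and $1\le\tau,w\le\ln n$. Divide $[0,T]$ into $w$ \emph{windows} of length $\tau$. Let $\mathcal R$ be the event that
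\begin{itemize}
\item every node holds at most $B$ items at time $T$;
\item every cone over $[t-1,t]$, for $t=1,\dots,T$, has at most $B$ nodes;
\item over each window, every cone has at most $Q$ nodes and every node lies in at most $Q$ cones.
\end{itemize}
The last property passes to subintervals of a window. A Poisson tail bound and~\eqref{eq:cone} give $\Pr(\mathcal R)=1-o(1)$. We call time $t$ \emph{$\Phi$-bounded} if $M_t(s)\le\Phi s^{-\beta}$ for all $0<s\le s_*$.

Two lemmas lead to Theorem~\ref{thm:lower}. The first belongs to the container method~\cite{bms,st}. It is an iterated form of the algorithm of Campos and Samotij~\cite{cs}, and we include the proof for completeness.

\begin{lemma}\label{lem:container}
Let $\mathcal I$ be a family of subsets of a ground set with at most $N$ elements, closed under taking subsets. Let $D_0\ge1$, $N_0\ge2D_0$ and $0<\eta\le1$. Suppose that $\Pr(C_p\in\mathcal I)<e^{-\eta D_0}$ whenever $|C|\ge N_0$ and $D_0/|C|\le p\le1$. Put $f=16D_0\eta^{-1}\log_2N$. Then there are at most $(N+1)^f$ sets, called containers, each of cardinality at most $2N_0+f$, such that every member of $\mathcal I$ lies in one of them.
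\end{lemma}

\begin{Proof}
Fix $I\in\mathcal I$. Start with $V$ equal to the ground set, and run the following round as long as $|V|\ge2N_0$. Set $p=2D_0/|V|\le1/2$, $S=\emptyset$ and $C=V$. Write $Z(S,C)=\Pr(S\cup C_p\in\mathcal I)$.

While $|C|\ge|V|/2$, the hypothesis gives $Z(S,C)<e^{-\eta D_0}$. Let $\nu$ be the law of $C_p$ given $S\cup C_p\in\mathcal I$, and let $\nu_v$ be the probability that $v$ is present under $\nu$. The relative entropy of $\nu$ from the law of $C_p$ is $-\ln Z(S,C)$. Reveal the elements in order. Each has conditional probability $q\le p$ under $\nu$, because $\mathcal I$ is closed under subsets. By convexity, the binary relative entropy of $q$ from $p$ is at most $(1-q/p)\ln\frac1{1-p}\le2p(1-q/p)$. The chain rule gives
\[
\eta D_0<2p\sum_{v\in C}(1-\nu_v/p).
\]
Since $2p|C|\le4D_0$, some $v\in C$ satisfies
\[
\frac{Z(S\cup\{v\},C\setminus\{v\})}{Z(S,C)}=\frac{\nu_v}{p}\le1-\frac\eta4 .
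\]
Remove the first such $v$ from $C$, and add it to $S$ if $v\in I$. When $|C|<|V|/2$, end the round and replace $V$ by $C$.

During a round, consider $Z(S,C)(1-p)^{-|C|}$. It starts at a value of at most $e^{4D_0}$, and it is always at least $1$ because $S\subseteq I$. It does not increase when $v\notin I$, since $Z(S,C)\ge(1-p)Z(S,C\setminus\{v\})$. It is multiplied by at most $1-\eta/4$ when $v\in I$. Thus $|S|\le16D_0/\eta$.

There are at most $\log_2N$ rounds, so the union $F$ of the sets $S$ has at most $f$ elements. Each element is examined at most once, and an examined element lies in $I$ exactly when it lies in $F$. Hence $F$ determines the final set $V$, and $F\cup V\supseteq I$ serves as the container.
\end{Proof}

The second lemma is the main step.

\begin{lemma}\label{lem:window}
Let $[t_0,t_1]$ be a window and let $\Phi\ge nQ^{15h}$. The probability that $\mathcal R$ holds, $t_0$ is $\Phi$-bounded, and $t_1$ is not $B^{21}\Phi$-bounded is at most $n^{-2}$.
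\end{lemma}

\begin{Proof}
Condition on a history up to $t_0$ in which $t_0$ is $\Phi$-bounded and each node holds at most $B$ items. Every failure event below is intersected with $\mathcal R$. Fix an integer $1\le s\le s_*$ and put
\[
D:=\Phi\,(B^9/s)^\beta\ \ge\ \Phi/n\ \ge\ Q^{15h}.
\]
Sizes are integers and $B^3D\le B^{21}\Phi s^{-\beta}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
M_{t_1}(s)\le B^3D
\end{equation}
with failure probability at most $n^{-3}$. If $s\le Q^{10}$, then $D\ge n$. If $s>Q^{10}$ and $D>n/Q^{10}$, then $D>n/s$. In both cases~\eqref{eq:trivial} implies~\eqref{eq:goal}. We may thus assume that $D\le n/Q^{10}$.

Call an item \emph{large} if its size is at least $s/B^7$. Consider a large item held during the window, and its pieces at $t_0$. For each holder of these pieces, keep one largest piece. Let $z_1\ge z_2\ge\cdots$ be the sizes of the kept pieces, followed by zeros. On $\mathcal R$ at most $Q$ of them are nonzero, and
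\[
s/B^8\le\sum_iz_i\le\sum_{L}Lz_L ,
\]
where $L$ runs over the powers of two in $[1,Q]$. There are at most $\ln n$ such values, so some $L$ satisfies $z_L\ge s/(B^9L)$. The least such $L$ is the \emph{type} of the item. Its $L$ largest kept pieces are its \emph{chosen} pieces.

In Steps 1--3, fix an integer $t\in(t_0,t_1]$ and a type $L>B$. Put
\[
m:=\lceil2DL^{1/\mu}\rceil,\qquad\rho:=L^{-1/\mu}.
\]
Then $m\le3DQ$ and $mL\le n/2$. Let $\mathcal G$ be the set of large items of type $L$ held at time $t$. A subset of $\mathcal G$ is \emph{separated} if no node occurs twice among the holders of the chosen pieces of its members.

\emph{Step 1: conflicts are spread out.} We claim that, with failure probability at most $n^{-5}$, every separated set of $m$ items carries an $h$-uniform hypergraph such that
\begin{itemize}
\item there are at least $mL/(4h)$ edges, all incompatible;
\item each item lies in at most $L$ edges;
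\item two edges share at most one item.
\end{itemize}

Let $U$ be any set of $mL$ items that are held at $t_0$ by distinct nodes and have size at least $s/(B^9L)$. A compatible subset of $U$ has at most $DL^\beta\le mL/2$ members. By greedy removal, $U$ contains at least $mL/(2h)$ disjoint incompatible $h$-sets. Fix an ordered list $\mathcal M(U)$ of such sets for each $U$. This is done before the activations in the window are drawn.

Consider a map $\varphi:U\to\{1,\dots,m\}$ that takes each value $L$ times. Call a set in $\mathcal M(U)$ \emph{spoilt} if it has two elements whose images are equal, or whose images both lie in the image of a single earlier set. Each value lies in the images of at most $L$ earlier sets. Given the values of $\varphi$ on the earlier sets, at most $h^3Lm^{h-1}$ of the $m^h$ assignments therefore spoil the next one. Call $\varphi$ \emph{bad} if it spoils more than half of $\mathcal M(U)$. Since $h^3L/m\le Q^{2-15h}\le Q^{-12h}$, the number of bad maps is at most
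\[
m^{mL}\,2^{mL}\,(h^3L/m)^{mL/(4h)}\le(2m/Q^3)^{mL}.
\]

Apply relabeling on $(t_0,t]$, and fix activations on the slots for which all cones have at most $Q$ slots. Fix $U$, $\varphi$ and slots $v_1,\dots,v_m$. The probability that the holder of every $u\in U$ is placed in the cone of $v_{\varphi(u)}$ is at most $(2Q/n)^{mL}$. The probability that this happens for some slots, some $U$ and some bad $\varphi$ is thus at most
\begin{align*}
&n^m\Big(\frac{enB}{mL}\Big)^{mL}\Big(\frac{2m}{Q^3}\Big)^{mL}\Big(\frac{2Q}{n}\Big)^{mL}\\
&\qquad=\Big(\frac{4eB\,n^{1/L}}{LQ^2}\Big)^{mL}\le Q^{-mL}\le n^{-5}.
\end{align*}
Here we used $L>B\ge\ln n$.

Suppose that this does not happen, and take a separated set of $m$ items. Let $U$ consist of their chosen pieces, and let $\varphi$ send each piece to its item. By (P2), $\varphi$ is not bad. The images of the unspoilt sets form the required hypergraph. They are incompatible by (P1).

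\emph{Step 2: compatible sets lie in few small containers.} Assume the claim of Step~1, and set
\[
N_0=2mQ^2B,\qquad D_0=8m\rho\le24D,\qquad\eta=\frac1{128h^2}.
\]
Let $C\subseteq\mathcal G$ have at least $N_0$ items. We generate $C_p$ for $p=D_0/|C|$ in two stages. Each item is first sampled with probability $8m/|C|$, and each sampled item is then kept with probability $\rho$.

Scan $C$ in order, skipping items that are not separated from those already accepted. Accept every other item that is sampled, and stop at $m$ acceptances. An accepted item excludes at most $Q^2B$ items, because each of its $L\le Q$ chosen holders lies in at most $Q$ cones. If the scan fails, it has therefore tested at least $|C|/2$ items. That many tests give at least $4m$ acceptances on average. By the Chernoff bound, the scan fails with probability at most $e^{-m}$.

If it succeeds, let $Y$ count the edges of the hypergraph from Step~1 that survive the second stage. Since $L\rho^{h-1}=1$,
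\[
\E[Y]\ge\frac{m\rho}{4h},\qquad\Sigma\le(1+hL\rho^{h-1})\,\E[Y]=(1+h)\E[Y].
\]
By~\eqref{eq:janson} and $m\rho\ge2D$,
\[
\Pr(C_p\text{ is compatible})\le e^{-m}+e^{-m\rho/(12h^2)}<e^{-\eta D_0}.
\]
The same bound holds for larger $p$. We can now apply Lemma~\ref{lem:container} with $N=n^2\ge|\mathcal G|$. Here $f=O(h^2D\ln n)\le BD$. Hence the compatible subsets of $\mathcal G$ lie in at most $n^{3BD}$ containers, each of cardinality at most
\[
12DQ^4+BD\le DQ^5\le n/Q^5 .
\]

\emph{Step 3: later activations miss the containers.} The set $\mathcal G$ is determined by the history up to $t$, because the protocol cannot see the future. Condition on this history. If a family of containers with the bounds of Step~2 exists, fix one. Let $r=\lceil BD\rceil$. We claim that, with failure probability at most $n^{-5}$, no $r$ cones over $[t,t_1]$ together contain $Br$ distinct holders of items from one container.

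Apply relabeling on $(t,t_1]$. The cones of $r$ given slots cover at most $rQ$ slots. For a given container, the probability that $Br$ of these slots receive its holders is at most
\[
\binom{rQ}{Br}Q^{-5Br}\le Q^{-4Br}.
\]
There are at most $n^{4r}$ choices of the slots and the container, and the claim follows.

\emph{Step 4: counting a compatible set.} With failure probability at most $2n^{-5}\ln^2n\le n^{-3}$, the conclusions of Steps 1--3 hold for all pairs $(t,L)$. Assume this, and let $\mathcal A$ be a compatible set of items of size at least $s$ held at $t_1$.

Call $A\in\mathcal A$ \emph{heavy} if it has a piece at $t_0$ of size at least $s/B^{10}$. By (P3), the number of heavy members is at most
\[
\mu M_{t_0}(s/B^{10})\le\mu B^2D .
\]

Let $A$ be a member that is not heavy. We show that it has at least $B^4$ large pieces at some integer time in $(t_0,t_1]$. Follow each key of $A$ backward through pieces containing it, one time unit at a time. The first piece, $A$, is large, and the last one is not. So at some step the key passes from a large piece to a piece that is not large. On $\mathcal R$, a piece has at most $B^2$ pieces one time unit earlier. If $A$ always had fewer than $B^4$ large pieces, its size would be less than $\tau B^4B^2s/B^7\le s$, which is false.

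Each large piece of $A$ has type $L>B$, since otherwise $A$ would be heavy. We can therefore assign to $A$ a pair $(t,L)$ with $L>B$ such that $A$ has at least $B^3$ large pieces of type $L$ at time $t$.

Suppose that $r$ members are assigned the same pair. By (P3), these pieces of theirs form a compatible set of at least $rB^3/\mu$ items. This set lies in one container, and it has at least $rB^2/\mu\ge Br$ distinct holders. By (P2), these holders lie in at most $r$ cones over $[t,t_1]$. This contradicts Step~3. Hence
\[
|\mathcal A|\le\mu B^2D+r\ln^2n\le B^3D,
\]
which is~\eqref{eq:goal}.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that, with conditional probability at least $1/2$, node $j$ cannot form an aggregate of size at least $k+1$ from its items at the end of an interval of length $T'$. On this event, its age is at least the number of source updates in the interval. If this holds for every such interval, then $\Delta_j^k\ge\lambda_sT'/2$. We give two admissible values of $T'$.

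First, the cone of $j$ must contain at least $k+1$ nodes. By Markov's inequality, this has probability at most $(e^{T'}-1)/k$. So $T'=\ln(1+k/2)\ge\frac12\ln(k+1)$ is admissible. Note that $\ln B\le5\ln\Lambda$. If $Q<B$, then $\ln\gamma\le40h\ln B$ and hence $\ln^2\gamma/(\mu\ln\Lambda)\le400\ln k$. The theorem follows in this case.

Now let $Q\ge B$. Time $0$ is $nQ^{15h}$-bounded. By Lemma~\ref{lem:window}, with probability $1-o(1)$ the event $\mathcal R$ holds and time $T$ is $nQ^{15h}B^{21w}$-bounded. Since $s_*^\beta\ge n/4$, we then have
\[
M_T(s_*)\le4Q^{15h}B^{21w}.
\]

Let $X$ be an aggregate that node $j$ can form at time $T$. The pieces of its summands at any one time form a compatible set. Its summands of size below $s_*$ cover at most $Bs_*$ keys. Every other key of $X$, followed backward as in Step~4, passes at some integer time from a piece of size at least $s_*$ to a smaller one. The size of $X$ is therefore at most
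\[
Bs_*+T\,M_T(s_*)\,B^2s_*\le B^3Q^{15h}B^{21w}k_\mu\le\gamma k_\mu=k .
\]
Here we used $B^3Q^{15h}\le Q^{17h}\le\sqrt\gamma$ and $B^{21w}\le\sqrt\gamma$. So $T'=T=w\tau$ is admissible, and it is at least an absolute constant times $\ln^2\gamma/(\mu\ln\Lambda)$. Averaging the two lower bounds completes the proof.
\end{Proof}

\subsection{Protocols That Attain the Bound}

\begin{theorem}\label{thm:upper}
For every $\mu$ there are constants $C_\mu$ and $n_\mu$ such that the following holds for $n\ge n_\mu$ and all $k,b$. There is a coordinated protocol with
\[
\max_j\Delta_j^k\le C_\mu\frac{\lambda_s}{\lambda_e}\left(\ln(k+1)+\frac{\ln^2\gamma}{\ln\Lambda}\right),
\]
and there is a distributed protocol with
\[
\max_j\Delta_j^k\le C_\mu\frac{\lambda_s}{\lambda_e}\ln(k+1)\left(1+\frac{\ln\gamma}{\ln\Lambda}\right).
\]
\end{theorem}

The protocols work with \emph{tokens}, which are $0/1$ aggregates of one version with pairwise disjoint supports. They use two routines. Doubling adds tokens at random and is fast, but it is limited by the birthday bound. Reduction merges tokens without overlaps, so that doubling can start from larger ones.

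\emph{Doubling.} At level $0$, every node is \emph{active} and its vector is a copy of some token. Round $i=1,\dots,d$ lasts $15$ time units. During it, the nodes active at level $i-1$ send their level-$(i-1)$ vectors. A node is active at level $i$ if it receives at least two such messages, and its level-$i$ vector is the sum of the first two. If a vector has an entry above $\mu$, only a header describing it is sent. A vector with no entry above $\mu$ can still be formed, because all its summands have the same property.

Suppose that at least $n/2$ nodes are active at one level. Each node then independently receives a Poisson number of messages with mean at least $5$. It is active at the next level with probability at least $1-6e^{-5}>0.95$. Thus, for $d\le2\ln n$, with probability at least $0.95-o(1)$ every level has at least $n/2$ active nodes and a given node $j$ is active at level $d$.

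\begin{lemma}\label{lem:double}
Condition on active sets with these two properties. Suppose that no token starts at more than $\theta n$ nodes, and let $K=2^d$. Let $Y_a$ be the number of copies of token $a$ in the level-$d$ vector of node $j$. Then $\sum_aY_a=K$,
\begin{equation}\label{eq:second}
\E\Big[\sum_aY_a^2\Big]\le K+6\theta K^2,
\end{equation}
and, for every integer $\nu\ge1$,
\begin{equation}\label{eq:max}
\Pr\big(\max_aY_a>\nu\big)\le36d\theta^2K^2+K\big(3(\nu+1)^2d\theta K\big)^\nu .
\end{equation}
\end{lemma}

\begin{Proof}
Form a layered graph in which each node active at level $i\ge1$ has two edges, pointing to its two senders at level $i-1$. Identify the level-$0$ vertices that hold the same token. Given the active sets, the endpoints of the edges are independent. Each edge hits a given vertex with probability at most $3\theta$, as $\theta\ge1/n$. Paths from the root $(j,d)$ correspond to binary words, and $Y_a$ counts the paths that end at $a$.

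Let $P_t$ count the ordered pairs of $t$-step paths from the root with the same endpoint. Two paths that use different edges in a step meet after it with probability at most $3\theta$. Hence $\E[P_{t+1}]\le2\E[P_t]+3\theta4^{t+1}$, and so $\E[P_t]\le2^t+6\theta4^t$. This proves~\eqref{eq:second}. It also shows that the expected number of such pairs of distinct paths is at most $6\theta4^t$.

Call a vertex a \emph{waist} if it is reached by two paths from the root and has two paths to one token. The layers above and below a vertex are independent. So a waist exists with probability at most $\sum_{t=1}^{d-1}6\theta4^t\cdot6\theta4^{d-t}\le36d\theta^2K^2$.

Suppose that there is no waist and that $\nu+1$ distinct paths end at one token. A vertex at which these paths use both outgoing edges is then reached by only one prefix. The number of distinct prefixes grows from $1$ to $\nu+1$, so there are exactly $\nu$ such vertices. The paths start at one vertex and end at one vertex. When their edges are exposed level by level, exactly $\nu$ edges must therefore land on a vertex already hit.

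For given words, at most $(\nu+1)d$ edges are exposed. Each lands on a vertex already hit with conditional probability at most $3\theta(\nu+1)$. A union bound over the $K^{\nu+1}$ choices of words gives the second term of~\eqref{eq:max}.
\end{Proof}

\emph{Reduction.} Let $\ln^{10}n\le G\le n$, and let the stage length $\sigma$ satisfy $\max\{16\ln G,\sqrt{\ln n}\}\le\sigma\le16\ln n$. Put
\[
b':=\min\{b,\lfloor G\rfloor\},\qquad g:=\lfloor\sqrt{b'\sigma}\rfloor .
\]
A \emph{phase} starts with $m$ tokens that partition the $n$ keys and have distinct owners. Divide the tokens as evenly as possible into $b'$ \emph{lanes}, each using one position in every message. Call the nodes $1,\dots,q$ \emph{leaders}, where $q=\lceil m/g\rceil$. The phase has two stages of length $\sigma$.
\begin{itemize}
\item In the first stage, each owner adopts its own token in that token's lane. In each lane, every other node adopts the first token it receives. Nodes forward the tokens that they have adopted.
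\item In the second stage, nodes keep sending their adopted tokens, and leaders record every token that they receive.
\end{itemize}
A token is \emph{missed} if no leader adopted or recorded it. Missed tokens stay with their owners, which are not leaders. Every other token is assigned to the first leader, in index order, that has it. Each leader with assigned tokens adds them into one new token. The $m'$ resulting tokens again partition the keys and have distinct owners.

\begin{lemma}\label{lem:reduce}
If $m\ge1+n/G$, then $\E[m'-1]\le5(m-1)/g$.
\end{lemma}

\begin{Proof}
Consider a token whose lane has $a$ tokens. Then $a\ge m/(2b')\ge n/(2G^2)$ and $a-1\le(m-1)/b'$. Let $n'=\max\{a,\lceil n/2\rceil\}$, and imagine the first stage running until $n'$ nodes have adopted a token in this lane. This takes a time $X$ that is a sum of independent exponentials with rates at least $i/2$, for $a\le i<n'$. Hence $\E[e^{X/4}]\le en/a$, and $\Pr(X>\sigma)\le2e/G^2$.

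Each adoption copies the token of a uniformly chosen earlier adopter. This is a P\'olya urn, so at time $X$ the numbers of copies are uniform over the compositions of $n'$ into $a$ positive parts. For $a\ge2$, our token has exactly $x$ copies with probability
\[
\binom{n'-x-1}{a-2}\Big/\binom{n'-1}{a-1}\le\frac{a-1}{n'-1}\le\frac{3(a-1)}{n-1}.
\]
A token with at least $x$ copies is missed with probability at most $e^{-xq\sigma/(n-1)}$. These terms sum over $x\ge1$ to at most $(n-1)/(q\sigma)$. For $a=1$, the token has at least $n/2$ copies at time $X$, and $e^{-\sigma/2}\le G^{-8}$. In both cases
\[
\Pr(\text{missed})\le\frac{3(m-1)}{b'q\sigma}+\frac6{G^2}.
\]
Now use $q-1\le(m-1)/g$, $m/q\le g$ and $m\le2(m-1)$. We obtain
\[
\E[m'-1]\le(m-1)\Big(\frac1g+\frac{3g}{b'\sigma}+\frac{12}{G^2}\Big)\le\frac{5(m-1)}g ,
\]
since $g^2\le b'\sigma$ and $12g\le G^2$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:upper}]
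Divide time into epochs of a fixed length $T_0$. During an epoch, all nodes work on the version that was current at its start. We arrange that any given node decodes this version with probability at least $1/2$, independently of other epochs and of the source. At any time, the start of the node's last completed successful epoch, or time $0$ if there is none, then lies at most $3T_0$ back on average. Thus $\Delta_j^k\le3\lambda_sT_0$. Implied constants below depend only on $\mu$.

For fixed $\mu$ and $\theta\le1$, the bound~\eqref{eq:max} with $\nu=\mu$ is $o(1)$ whenever
\begin{equation}\label{eq:K}
K\le\theta^{-\mu/h}/\ln^2n .
\end{equation}
When doubling succeeds, the node's aggregate contains at least $K/\mu$ distinct tokens.

If $k\le n^{1/3}$, take the keys as tokens, so that $\theta=1/n$. Let $K$ be the least power of two that is at least $\mu(k+1)$. Then~\eqref{eq:K} holds, and doubling gives a distributed protocol with $T_0=O(\ln(k+1))$.

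Now let $k>n^{1/3}$, and put
\[
G:=\min\{n,(\gamma\ln^5n)^h\},\qquad F:=\Big\lceil\frac{5\ln(10G)}{\ln(b'\ln n)}\Big\rceil .
\]
Then $F=O(1+\ln\gamma/\ln\Lambda)$. Start from the $n$ keys and reserve time for $F$ reduction phases. Stop reducing as soon as $m<1+n/G$. Since $g/5\ge(b'\ln n)^{1/5}$, Lemma~\ref{lem:reduce} and Markov's inequality show that this fails to happen with probability at most $G(5/g)^F\le1/10$. If $G=n$, one token then contains all keys, and we flood it using~\eqref{eq:flood}.

If $G<n$, we have $m\le2n/G$ tokens whose sizes sum to $n$. Because $\sum_{i\le m}1/i\le2\ln n$, there is an $a\le m$ such that the $a$ largest tokens have size at least $n/(2a\ln n)$. Spread these $a$ tokens in one lane for time $12\ln n$. By~\eqref{eq:flood}, every node adopts one with probability $1-o(1)$. In a uniform composition of $n$ into $a$ parts, a given part exceeds an integer $x$ with probability
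\[
\binom{n-1-x}{a-1}\Big/\binom{n-1}{a-1}\le e^{-x(a-1)/(n-1)} .
\]
So, with probability $1-o(1)$, no token has more than $\theta n$ copies, where $\theta=\min\{1,8a^{-1}\ln n\}$.

Run doubling with the largest power of two $K$ that satisfies~\eqref{eq:K}, or with $K=1$ if there is none. In either case $K\ge a^{\mu/h}/(16\ln^3n)$. With total probability at least $0.85-o(1)$, a given node obtains an aggregate of size at least
\[
\frac K\mu\cdot\frac n{2a\ln n}\ge\frac{n\,a^{-1/h}}{32\mu\ln^4n}\ge\frac{k_\mu G^{1/h}}{64\mu\ln^4n}\ge\frac{k\ln n}{64\mu}\ge k+1 .
\]

For the coordinated protocol, take $\sigma=\max\{16\ln G,\sqrt{\ln n}\}=O(\ln\gamma+\sqrt{\ln n})$. Then
\[
T_0=2F\sigma+O(\ln n)=O\big(\ln n+\ln^2\gamma/\ln\Lambda\big).
\]

For the distributed protocol, take $\sigma=16\ln n$. The rules within each stage are local. After each phase, insert $12\ln n$ time units in which the leaders flood, in headers, the lists of tokens that they have. By~\eqref{eq:flood}, all lists reach all nodes in all phases with probability $1-o(1)$. Every node can then compute the assignments and the next set of tokens. A node that lacks a list stays idle for the rest of the epoch. This gives $T_0=O(F\ln n)$. Since $\ln n\le3\ln k$, both bounds follow.
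\end{Proof}

Let $\Delta^*$ be the infimum of $\max_j\Delta_j^k$ over coordinated protocols. The two theorems give the following result directly.

\begin{corollary}\label{cor:main}
Fix $\mu$. For all large $n$, uniformly in $k$ and $b$,
\[
\Delta^*=\Theta\left(\frac{\lambda_s}{\lambda_e}\Big(\ln(k+1)+\frac{\ln^2\gamma}{\ln(b\ln n)}\Big)\right).
\]
Fix also $\varepsilon>0$. Over either coordinated or distributed protocols, the optimal age is $\lambda_s/\lambda_e$ times
\[
\begin{cases}
\Theta\big(\ln(k+1)\big),&k\le k_\mu,\\[1mm]
\Theta\Big(\ln n+\dfrac{\ln^2n}{\ln(b\ln n)}\Big),&k\ge k_\mu n^\varepsilon .
\end{cases}
\]
In the second range, age $O((\lambda_s/\lambda_e)\ln n)$ is attainable if and only if $b=n^{\Omega(1)}$.
\end{corollary}

We can also keep one aggregate per message and let the counters grow. A counter with values in $\{0,\dots,\mu\}$ takes $\lceil\log_2(\mu+1)\rceil$ bits.

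\begin{corollary}\label{cor:counter}
Fix $0<\alpha<1$, and let $k=\lfloor\alpha n\rfloor$ and $b=1$. Coordinated protocols with age $O((\lambda_s/\lambda_e)\ln n)$ require $\mu=\Omega((\ln n/\ln\ln n)^{1/3})$. A distributed protocol attains this age with $\mu=\lceil\ln^6n\rceil$. Thus the least sufficient counter length is $\Theta(\ln\ln n)$ bits.
\end{corollary}

\begin{Proof}
For the first claim, we may assume that $\mu\le\sqrt{\ln n}$. Then $\ln\gamma\ge(\ln n)/(3\mu)$, and Theorem~\ref{thm:lower} gives $\ln^2n/(\mu^3\ln\ln n)=O(\ln n)$.

For the second claim, run doubling from the keys with $n\le K<2n$. Condition on the active sets as in Lemma~\ref{lem:double}. By~\eqref{eq:second}, we have $\sum_aY_a^2\le70K^2/n$ with probability at least $0.9$. By the Cauchy--Schwarz inequality, the final vector then has size at least $n/70$.

Let $K_0$ be the largest power of two not exceeding $n/\ln^4n$. The final vector is a sum of at most $4\ln^4n$ vectors of level $\log_2K_0$, selected independently of the lower layers. By~\eqref{eq:max}, each of these has an entry above $\lceil\ln n\rceil$ with probability $O(\ln^{-7}n)$. So, with unconditional probability at least $0.8$, the run gives a given node an aggregate of size at least $n/70$ with entries at most $5\ln^5n$. The node discards the run otherwise.

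By symmetry, each key other than the node's own lies in the retained aggregate with probability at least $1/100$. Make $R$ independent runs in an epoch, and add the retained aggregates and the node's own key. The expected number of absent keys is at most $ne^{-R/100}$. For a constant $R$ depending on $\alpha$, the sum has size at least $k+1$ with probability at least $1/2$. Its entries are at most $5R\ln^5n+1\le\mu$, and the epoch has length $O(\ln n)$.
\end{Proof}

\section{Discussion and Conclusion}
The table compares the orders of the age, in units of $\lambda_s/\lambda_e$, at three thresholds. The first row is the memory scheme of~\cite{bayram1}. The other rows are optimal for $b=1$ and are attained by distributed protocols.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ccc}
&$k=n^{1/2}$&$k=n^{2/3}$&$k=n/2$\\\hline
No relaying&$n^{1/2}$&$n^{2/3}$&$n$\\
$\mu=1$&$\ln n$&$\frac{\ln^2n}{\ln\ln n}$&$\frac{\ln^2n}{\ln\ln n}$\\
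$\mu=2$&$\ln n$&$\ln n$&$\frac{\ln^2n}{\ln\ln n}$\\
$\mu=\lceil\ln^6n\rceil$&$\ln n$&$\ln n$&$\ln n$
\end{tabular}
\end{center}

The superlogarithmic entries arise because future contacts are unknown. The cone of a given node reaches $k+1$ nodes in mean time $O(\ln(k+1))$. If the activations were known in advance, those keys could be added along a tree in the cone with $b=\mu=1$. Theorem~\ref{thm:lower} shows that unlimited memory and full knowledge of the past cannot replace this foresight.

Our model has limits. The lower bound concerns protocols that only add aggregates, so it does not cover subtraction or the interpolation of Shamir shares. The reduction routine uses long headers, which we do not charge. Relaying also gives up the property, kept in~\cite{bayram1,bayram2}, that the traffic on one channel never suffices to decode an update.

\medskip
\noindent{\bf Conclusion.} For additive keys with bounded multiplicity on the fully connected network, we have determined the order of the optimal $k$-keys version age as a function of the threshold and the message size. Relaying and aggregation reduce the age from at least linear in $k$ to polylogarithmic, with a transition at $k=n^{\mu/(\mu+1)}$. It remains open whether distributed protocols match coordinated ones throughout the range $k=n^{\mu/(\mu+1)+o(1)}$, and what replaces the birthday scale on heterogeneous networks.

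\end{document}
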